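# Exact Sampling in Density Deconvolution: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent copies of $Y=X+\epsilon$ arrive one at a time on the $d$-dimensional torus. The density of $\epsilon$ is known. That of $X$ lies in a given Hölder ball of order $s$ and has a given positive lower bound. We ask whether a procedure can stop and return $m$ variables whose joint law is exactly that of $m$ independent copies of $X$. This is possible if and only if no Fourier coefficient of the error vanishes. For errors with Fourier coefficients of exact order $|t|^{-\eta}$, and for supersmooth errors, we determine up to constants the minimax probability that more than $n$ observations are needed, uniformly in $n$ and $m$. In the first case the cost of $m$ exact draws, at a fixed high confidence level, is of order $m^{1+2\eta/(2s-d)}$ if $s\ge d$ and $m^{(2\eta+d)/s}/\log m$ if $s<d$. This is polynomially more than is needed when a small total variation error is tolerated. For a single draw, the best tail exponent of the stopping time is the familiar estimation exponent $s/(2s+2\eta+d)$. The upper bounds extend to densities with known bounded support in $\mathbb R^d$, if $X$ is conditioned on a cube where its density is bounded below.

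**Keywords:** contaminated observations, exact simulation, Bernoulli factory, comparison of experiments, minimax rates.

**AMS 2020 Mathematics Subject Classification:** Primary 62G07; Secondary 62B15, 65C10.

## 1 Introduction

The theory of density deconvolution has mainly been a theory of estimation. Optimal rates go back to [5] and [7], circular data are treated in [6], and [13] gives a general account. Recent contributions include [19] and [21]. Hesse and Meister [8] showed that the optimal rate is reached by successive additive corrections to an ordinary kernel estimator, and they proposed these corrections as a way to measure the effect of the contamination. The present paper pursues that aim by correcting the sample itself. The contamination is then measured by the number of contaminated observations that must be spent to obtain $m$ uncontaminated ones.

We observe sequentially
$$Y_j=X_j+\epsilon_j,\qquad j=1,2,\ldots, \tag{1.1}$$
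on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. All variables on the right are independent, $X_j$ has an unknown density $f$, and $\epsilon_j$ has a known density $g$. We want to stop after finitely many observations and return $X_1^*,\ldots,X_m^*$ which are iid. with density $f$, for every $f$ in a smoothness class.

Such a procedure serves all statistical problems at once. Any test, confidence set or learning algorithm designed for error-free data can be applied to its output and keeps its finite-sample distribution. There is no conflict with lower bounds for estimation, because the law of the output is averaged over the data.

Two assumptions are needed. The first is identifiability, which here means that no Fourier coefficient of $g$ vanishes. The second is that $f$ is bounded away from zero where we wish to sample. Some condition of this kind is unavoidable: if $g>0$, the output of any procedure has the same null sets under all $f$.

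Suppose that $f$ is $s$-Hölder and bounded below, and that the Fourier coefficients of $g$ are of exact order $|t|^{-\eta}$. Our main result is that the minimax probability of needing more than $n$ observations is of order
$$\min\Big\{1,\ \omega^{-s}\sqrt{m\min(m,\omega^d)}\Big\},$$
where $\omega\ge1$ is the smallest number with $\omega^{2\eta+d}\ge n\log(1+\omega^d/m)$. The same expression, with $\omega$ a power of $\log n$, holds for supersmooth errors. We also show that the rate exponent of [8] reappears as the optimal tail exponent of the waiting time for one draw.

Exact conversion of samples has been studied for coins and dice under the name of Bernoulli factories [9], [15], [14]. There the unknown parameter has finite dimension. Approximate conversion is the subject of sampling correctors [4], sample amplification [1] and reductions between statistical models [10], [11]. Poisson and Gaussian experiments are compared in [16], [3], [17], [20], again approximately. Simulation is used in [12] and [21] to estimate the law of $X$, without exactness. We know of no earlier exact sampler for nonparametric deconvolution, and of no lower bound for one.

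Several ingredients are borrowed. Lemmas 1 and 2 adapt the recursion of Keane and O'Brien [9] and the random selection of a term from a series, as in [18]. The idea in Lemma 3 of solving for a signed kernel and then trimming it is that of [10], [11]. The perturbations in the lower bound are standard [7], but we choose the alternative density after seeing the output of the sampler.

## 2 Exact sampling by additive corrections

Fix $s>0$, $0<a<1<L$ and a cube $W\subseteq\mathbb T^d$ of side $w\in(0,1]$. The main case is $W=\mathbb T^d$; smaller cubes are used in Section 6. Let
$$\mathcal F=\{\text{densities } f \mid \|f\|_{C^s}\le L,\ f\ge a \text{ on } W\}.$$
The norm is the sum of the supremum norms of the derivatives of order less than $s$ and the Hölder seminorms of the highest of these. Write $f_W$ for the conditional density of $X$ given $X\in W$.

A *sampler* consists of a stopping time $N$, almost surely finite under every $f\in\mathcal F$, and an output $X_1^*,\ldots,X_m^*$ computed from $Y_1,\ldots,Y_N$. Both may use independent randomization and may depend on $g$ and $\mathcal F$. The sampler is *exact* if the output has density $f_W^{\otimes m}$ for every $f\in\mathcal F$. We count observations, not arithmetic operations. Each subroutine below reads fresh observations, so different calls are independent given their inputs.

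The letters $c,C$ denote positive constants, depending only on $\mathcal F$ and $g$ unless stated otherwise. We write $\Psi_g(t)$, $t\in\mathbb Z^d$, for the Fourier coefficients of $g$. Norms $|t|$ and degrees of trigonometric polynomials refer to the maximum norm. In Lemmas 2 and 4 and Proposition 2 we assume that $\Psi_g$ has no zeros.

Put $\kappa_l=\max_{|t|\le2^l}|\Psi_g(t)|^{-1}$. As in [8], $C_g^t$ is the adjoint of convolution with $g$. For a real trigonometric polynomial $\phi$ of degree at most $2^l$, let $\tilde\phi$ solve $C_g^t\tilde\phi=\phi$. Then
$$E_f\tilde\phi(Y)=\langle f,\phi\rangle,\qquad E_f\tilde\phi(Y)^2\le L\kappa_l^2\|\phi\|_2^2. \tag{2.1}$$

We use three even Schwartz functions on $\mathbb R^d$.

- The Fourier transform $\hat V$ of $V$ equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$.
- $F$ is a probability density with $\hat F$ positive on $(-2,2)^d$ and zero elsewhere. For $\hat F$ one may take the normalized convolution square of an even bump function.
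- $H$ is defined by $\hat H(t)=(\hat V(t)-\hat V(2t))/\hat F(t)$, extended by zero.

Let $V_l$ be the periodization of $2^{ld}V(2^l\cdot)$, and similarly $F_l$ and $H_l$. Set
$$f_l=V_l*f,\qquad u_l=H_l*f,\qquad \Delta_l=f_l-f_{l-1}=F_l*u_l.$$
Then $f_l\to f$ uniformly. All moments of $H$ vanish, so Taylor's formula gives a constant $C_0$ with
$$\|\Delta_l\|_\infty\le\|u_l\|_\infty\le b_l/2,\qquad b_l:=C_02^{-ls}. \tag{2.2}$$
If each dyadic cube of side $2^{-l}$ contains at most $k$ of the points $x_i$, then bounding row sums shows that
$$\text{the Gram matrices of } \big(V_l(x_i-\cdot)\big)_i \text{ and } \big(H_l(x_i-\cdot)\big)_i \text{ have norm at most } Ck2^{ld}. \tag{2.3}$$

The corrections $\Delta_l$ change sign, so we shift them. If $a_l\ge b_l$ for $l>l_0$ and $\sum_{l>l_0}a_l\le a/4$, then
$$f=f^{(0)}+\sum_{l>l_0}(a_l+\Delta_l),\qquad f^{(0)}:=f_{l_0}-\sum_{l>l_0}a_l. \tag{2.4}$$
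Here $a_l/2\le a_l+\Delta_l\le3a_l/2$, and $a/2\le f^{(0)}\le L$ on $W$. Our samplers draw from the summands of (2.4) separately. The first tool turns unbiased estimates into coins.

**Lemma 1** *Let $U$ have unknown mean $p\in[\delta,1-\delta]$ and variance at most $\sigma^2$, where $\delta>0$ and $\sigma\ge1$ are known. A coin with success probability exactly $p$ can be generated from $T$ independent copies of $U$, with $P(T>t)\le C_\delta\,\sigma t^{-1/2}$ for all $t>0$.*

**Proof.** We may assume that $1/\delta$ is an integer. Let $U_0$ be the average of $\lceil C_\delta\sigma^2\rceil$ copies of $(2U-1)/(1-\delta)$, so that $EU_0^2\le1$. Let $[x]$ be the point of $[-1,1]$ nearest to $x$. Recursively, let $\bar U_r$ be the average of $\delta^{-2}$ independent copies of $U_r$, and put
$$U_{r+1}=(\bar U_r-[\bar U_r])/\delta.$$
If $EU_r^2\le1$, then $EU_r\in[-1,1]$. Hence $|\bar U_r-[\bar U_r]|\le|\bar U_r-EU_r|$, and $EU_{r+1}^2\le1$. Iterating $EU_r=E([\bar U_r])+\delta EU_{r+1}$ gives
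$$2p-1=\sum_{r\ge0}(1-\delta)\delta^rE([\bar U_r]).$$
Choose $r$ with probability $(1-\delta)\delta^r$, and declare success with probability $(1+[\bar U_r])/2$. The cost is $\lceil C_\delta\sigma^2\rceil\delta^{-2r-2}$, which has the stated tail. ■

**Proposition 1** *An exact sampler exists if and only if $\Psi_g(t)\ne0$ for all $t\in\mathbb Z^d$.*

**Proof.** If $\Psi_g(t)=0$, then $1$ and $1+\theta\cos(2\pi t\cdot x)$ give the same law of the data. For small $\theta$ both lie in $\mathcal F$, and their conditional densities on $W$ differ.

For the converse it suffices to take $m=1$. Use (2.4) with $a_l=b_l$ and a fixed large $l_0$. Give $f^{(0)}$ the weight $2L$ and $b_l+\Delta_l$ the weight $2b_l$. In one trial, select a summand with probability proportional to its weight, and draw $x$ uniformly from $W$. Accept $x$ with probability equal to the value of the summand at $x$ divided by its weight. The required coin is supplied by (2.1) and Lemma 1. The accepted point has subdensity proportional to $f$ on $W$, of mass at least $c$. Repeat until a point is accepted. ■

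This sampler is wasteful for large $m$, since it uses new data for every draw. The remaining results of this section let all draws share the same data. We use fast steps which occasionally report a failure, and we repair failures by the following lemma.

**Lemma 2** *Let $\theta=\langle f,\phi\rangle$, with $\phi$ a known trigonometric polynomial, lie in a known compact interval $I$. Let $p_\theta$ be probability densities on $\mathbb R$ or on a countable set, with $\sup_{\theta\in I}p_\theta$ integrable. Suppose a procedure returns a value with subdensity $q_\theta$ and otherwise reports failure. Assume that $p_\theta(x)-q_\theta(x)$ is continuous and strictly positive on $I$ for every $x$. Then the procedure can be continued after a failure, with finitely many fresh observations, so that its final result has density $p_\theta$.*

**Proof.** After a failure we sample from the density proportional to $p_\theta-q_\theta$ by rejection, with envelope $2\sup_\theta p_\theta$. This requires a coin with probability $r(\theta)$, where $r:I\to(0,1)$ is continuous.

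By the Weierstrass theorem there is a rational polynomial $r_1$ such that $r_1$ and $2r-r_1$ both map $I$ into $(0,1)$. Iterating gives $r=\sum_{j\ge1}2^{-j}r_j$. Always taking the first suitable polynomial in a fixed enumeration makes the choice measurable in $x$. Select $j$ with probability $2^{-j}$. By (2.1), $r_j(\theta)$ has a bounded unbiased estimator, so Lemma 1 applies. ■

Let $\varphi_v$ denote the $N(0,v)$ density.

**Lemma 3** *For all sufficiently large $v$ there is a sub-Markov kernel from $\mathbb N_0$ to $\mathbb R$ with the following property. For $0\le\mu\le v/1000$, it maps the Poisson law with mean $\mu$ to a subdensity $q_\mu$, continuous in $\mu$, such that*
$$q_\mu(x)<\varphi_v(x-\mu)\ \text{ for all } x,\qquad \int q_\mu\ge1-3e^{-v/20}.$$

**Proof.** With $\zeta$ standard normal and $\mathrm{He}_k$ the monic Hermite polynomials for the weight $\varphi_1$, put
$$Q_k(x)=E\Big(1+\frac xv+\frac{i\zeta}{\sqrt v}\Big)^k=v^{-k/2}\mathrm{He}_k\Big(\frac{x+v}{\sqrt v}\Big)=\sum_{j=0}^k\binom kjv^{-j/2}\mathrm{He}_j\Big(\frac x{\sqrt v}\Big).$$
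The first expression gives
$$\sum_{k\ge0}e^{-\mu}\frac{\mu^k}{k!}Q_k(x)=e^{\mu x/v-\mu^2/(2v)}=\frac{\varphi_v(x-\mu)}{\varphi_v(x)}. \tag{2.5}$$
Write $\delta=e^{-v/20}$.

Let $k\le v/16$. The zeros of $\mathrm{He}_k$ lie in $(-2\sqrt k,2\sqrt k)$, so $Q_k>0$ on $|x|\le v/2$. By orthogonality, $\int Q_k\varphi_v=1$ and
$$\int Q_k^2\varphi_v=\sum_j\binom kj^2j!\,v^{-j}\le(1+k/v)^k\le e^{v/256}.$$
Since $\int_{|x|>v/2}\varphi_v\le2e^{-v/8}$, the Cauchy–Schwarz inequality gives $\int_{|x|\le v/2}Q_k\varphi_v\le1+\delta$. Therefore
$$(1-\delta)\,Q_k(x)\varphi_v(x)\,1\{k\le v/16,\ |x|\le v/2\}$$
is a sub-Markov kernel.

For $k>v/16$ and $|x|\le v/2$, Minkowski's inequality gives
$$|Q_k(x)|\le\big(3/2+\sqrt{k/v}\big)^k\le(28k/v)^k.$$
Hence these $k$ contribute at most $\sum_{k>v/16}(28e\mu/v)^k\le2e^{-v/8}$ to (2.5) in absolute value. The whole sum is at least $e^{-\mu}\ge e^{-v/1000}$. It follows that
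$$(1-\delta)^2\le \frac{q_\mu(x)}{\varphi_v(x-\mu)}\le1-\delta^2\qquad(|x|\le v/2).$$
Outside this interval $q_\mu$ vanishes, and $N(\mu,v)$ has mass at most $\delta$ there. ■

**Proposition 2** *Let $\phi_1,\phi_2,\ldots$ be finitely many real trigonometric polynomials of degree at most $2^l$, whose Gram matrix has norm at most $\Gamma$. Let $\nu\ge C2^{ld}$ and $\tau^2\ge C\kappa_l^2\Gamma/\nu$. Then independent variables with laws $N(\langle f,\phi_i\rangle,\tau^2)$ can be generated exactly. More than $\nu$ observations are used with probability at most $C2^{ld}\exp(-c\nu2^{-ld})$.*

**Proof.** Let $J=2^{l+2}$, and let $G_l\subset\mathbb T^d$ be the grid of mesh $1/J$. Then
$$J^{-d}\sum_{z\in G_l}u(z)=\int u\quad\text{for trigonometric polynomials } u \text{ of degree less than } J. \tag{2.6}$$
Read a Poisson number of observations with mean $\nu/2$. Move each observation $Y$ to $z\in G_l$ with probability $J^{-d}F_l(z-Y)$. The counts at the grid points are independent and Poisson, with means
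$$\mu_z=\tfrac12\nu J^{-d}(F_l*g*f)(z)\le v/1000,\qquad v:=500L\nu J^{-d}.$$
Lemmas 3 and 2 turn them into independent $Z_z\sim N(\mu_z,v)$. The probability of a failure, or of a Poisson number above $\nu$, is at most $3J^de^{-v/20}+e^{-c\nu}$.

For $\phi$ of degree at most $2^l$, let $\phi^*$ of the same degree solve $C_g^t(F_l*\phi^*)=\phi$. Then $\|\phi^*\|_2\le C\kappa_l\|\phi\|_2$. The Gaussian variable
$$Z(\phi)=\frac2\nu\sum_z\phi^*(z)Z_z$$
is linear in $\phi$. By (2.6), it has mean $\langle f,\phi\rangle$ and variance $2000L\|\phi^*\|_2^2/\nu$. Thus the covariance matrix $\Sigma$ of $(Z(\phi_i))_i$ is known and satisfies $\Sigma\le\tau^2I$. Add an independent $N(0,\tau^2I-\Sigma)$ vector. ■

It remains to pass from Gaussian variables back to counts. The precision needed is described by
$$\ell(\rho)=1/\log(1+1/\rho).$$
This function is increasing, $\ell(\rho)/\rho$ is decreasing, and $\rho\le\ell(\rho)\le\rho+\frac12$.

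**Lemma 4** *Let $\rho>0$. Let $\theta$ be as in Lemma 2, with $I=[-\theta_0,\theta_0]$ and $0<\theta_0\le\frac12$. A Poisson variable with mean $\rho(1+\theta)$ can be generated exactly, with the following bounds on the probability of using any fresh observation.*

*a. Without further input, the bound is $\theta_0\sqrt\rho+2\rho\theta_0^2$.*

*b. Let $\Lambda\ge1$ be an integer with $\Lambda\theta_0\le1$. Given $Z\sim N(\theta,1/\lambda)$ with $\lambda\ge C\Lambda\ell(\rho)$, the bound is*
$$C\theta_0e^{-\Lambda}\min(\rho^2,\sqrt\rho)+C\Lambda\rho\theta_0^2.$$

**Proof.** In both cases we draw a candidate $k$ from a law $q_\theta$ which equals the target $p_\theta$ at $\theta=0$. Put
$$\Xi(k)=\max_{|\vartheta|\le\theta_0}\log\frac{q_\vartheta(k)}{p_\vartheta(k)}\ge0.$$
Keep the candidate with probability $\exp(-\Xi(k)-\rho\theta_0^2)$, and otherwise report failure. Lemma 2 applies, and the failure probability is at most $E\,\Xi+\rho\theta_0^2$.

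a. Take $q_\theta=p_0$. Then $\Xi(k)\le\theta_0|k-\rho|+k\theta_0^2$, which gives the bound.

b. First let $\rho\le\rho_0$, a small absolute constant. By adding noise we may assume $\lambda=2\Lambda/\log(1/\rho)\le\Lambda$. Let $\bar\Phi$ be the standard normal tail function. For $k\ge1$ define $t_k$ by
$$\varphi_1(t_k)/\bar\Phi(t_k)=\beta_k:=(\min(k,\Lambda)-\rho)/\sqrt\lambda.$$
Then $t_k<\beta_k$ and $\beta_k^2\le\frac k2\log(1/\rho)$, so that $1/\bar\Phi(t_k)\le Ce^{\beta_k^2}\le C\rho^{-k/2}$. Choose the candidate $k\ge1$ with probability
$$p_0(k)\,1\{\sqrt\lambda Z>t_k\}/\bar\Phi(t_k),$$
and otherwise choose $0$. These probabilities sum to at most $C(e^{\sqrt\rho}-1)\le\frac12$.

For $k\ge1$ we have $q_\theta(k)=p_0(k)\bar\Phi(t_k-\sqrt\lambda\theta)/\bar\Phi(t_k)$. Recall that $(\log\bar\Phi)''\in[-1,0]$. Thus $\log q_\theta(k)$ has derivative $\min(k,\Lambda)-\rho$ at $\theta=0$, and second derivative in $[-\Lambda,0]$. Consequently $q_\theta(k)$ and $p_\theta(k)$ are at most $(2\rho)^k/k!$, and
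$$\sum_{k\ge1}k\,|\partial_\theta q_\theta(k)|\le C\rho,\qquad\sum_{k\ge1}|\partial_\theta^2q_\theta(k)|\le C\Lambda\rho. \tag{2.7}$$
Set $y(k)=(k-\Lambda)_+$ for $k\ge1$, and define $y(0)$ by $\sum_kp_0(k)y(k)=0$. Taylor's formula gives
$$\Big|\log\frac{q_\theta(k)}{p_\theta(k)}+\theta y(k)\Big|\le C\Lambda(k+\rho)\theta^2,\qquad k\ge0. \tag{2.8}$$
For $k=0$, the linear term is correct because both families have total mass one. The remainder is bounded by (2.7) and $q_\theta(0)\ge\frac12$.

Since $y(k)=0$ for $1\le k\le\Lambda$, under either $q_\theta$ or $p_\theta$ we have
$$E|y|+Ey^2\le C\rho^2e^{-2\Lambda},\qquad |Ey|\le C\rho\theta_0,\qquad Ek^2\le C\rho. \tag{2.9}$$
Now (2.8) and (2.9) give the claim for $\rho\le\rho_0$.

For $\rho>\rho_0$, let $r=\lceil\rho/\rho_0\rceil$. Adding a suitable centred Gaussian vector to $(Z,\ldots,Z)$ produces $r$ independent $N(\theta,r/\lambda)$ variables. Draw a candidate $k_i$ from each, with $\rho/r$ in place of $\rho$. Apply the keeping rule and Lemma 2 to the whole vector $(k_1,\ldots,k_r)$, and return the sum of the resulting coordinates. By (2.8) and (2.9),
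$$E\,\Xi\le\theta_0E\Big|\sum_iy(k_i)\Big|+C\Lambda\rho\theta_0^2\le C\theta_0\sqrt\rho\,e^{-\Lambda}+C\Lambda\rho\theta_0^2.\qquad■$$

## 3 Minimax result

We now determine the order of
$$\mathcal R(n,m)=\inf\ \sup_{f\in\mathcal F}P_f(N>n),$$
where the infimum is over all exact samplers of $m$ draws. For $\eta>0$ consider the conditions
$$|\Psi_g(t)|\ge c(1+|t|)^{-\eta}\quad\text{for all } t, \tag{3.1}$$
$$|\Psi_g(t)|\le C(1+|t|)^{-\eta}\quad\text{for all } t. \tag{3.2}$$
Square integrability of $g$ is not required. Let $\omega=\omega(n,m)$ be the smallest $\omega\ge1$ with $\omega^{2\eta+d}\ell(m/\omega^d)\ge n$, and put
$$D=\omega^{-s}\sqrt{m\min(m,\omega^d)}. \tag{3.3}$$
We use repeatedly that $x\,\ell(m/x)$ increases with $x$. The upper bound comes first.

**Theorem 1** *Under (3.1), $\mathcal R(n,m)\le C\min(1,D)$ for all $n,m\ge1$.*

**Proof.** Since $D\ge\omega^{-s}$, we may assume that $\omega$ is large and $D\le1$. Then
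$$m\le\omega^{2s},\qquad m\omega^{-2s}\le D\,\omega^{-\min(s,d)},\qquad n=\omega^{2\eta+d}\ell\Big(\frac m{\omega^d}\Big)\ge c\,\omega^{2\eta}\Big(m+\frac{\omega^d}{\log\omega}\Big). \tag{3.4}$$
Moreover, $m>\omega^d$ forces $s>d$. Call a probability *negligible* if it is $O(\omega^{-A})$ for every $A$.

With a small constant $c_*$ chosen below, define
$$l_1=\lfloor\log_2(c_*\omega)\rfloor,\qquad l_0=l_1-\lceil3\eta^{-1}\log_2\log\omega\rceil.$$
Let $l_2=l_1$ if $m\le\omega^d$, and $l_2=\lceil d^{-1}\log_2m\rceil$ otherwise. In (2.4) take
$$a_l=\frac a{20}(1+|l-l_1|)^{-2}\quad(l_0<l\le l_2),\qquad a_l=b_l\quad(l>l_2).$$
These values are admissible for large $\omega$.

Put $M=8a^{-1}w^{-d}(m+\log^2\omega)$. Consider a Poisson process on $W\times[0,M]$ with intensity $f(x)\,dx\,dt$, formed by superposing independent processes for the summands of (2.4). We return the locations of its first $m$ points in time. If there are fewer, which has negligible probability, we add draws from Proposition 1. The locations are iid. with density $f_W$ and independent of the times, so this output is exact. We now show how to generate it.

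*Step 1: the summand $f^{(0)}$.* Draw proposals with constant intensity $2L$, at locations $x_i$. We must accept them independently with probabilities
$$\theta_i=f^{(0)}(x_i)/(2L)\in[a/(4L),1/2].$$
Except with negligible probability, every dyadic cube of side $2^{-l_0}$ contains at most $C(M2^{-l_0d}+\log^2\omega)$ proposals. On the exceptional event, generate the coins by Lemma 1.

Otherwise, by (2.3) and (3.4), the functions $V_{l_0}(x_i-\cdot)$ have
$$\Gamma\le C(m+\omega^d)\log^2\omega\le Cn\,\omega^{-2\eta}\log^3\omega.$$
Also $\kappa_{l_0}^2\le C\omega^{2\eta}(\log\omega)^{-6}$. Proposition 2 with $\nu=n/2$ therefore yields independent $Z_i\sim N(\theta_i,(\log\omega)^{-2})$. It exceeds $\nu$ observations with negligible probability.

Use $Z_i$, truncated to $[0,1]$, as an acceptance probability. Its mean is within $\delta=e^{-c\log^2\omega}$ of $\theta_i$. If we also report failure independently with probability $C\delta$, both outcomes have probability strictly below their targets. Lemma 2 then makes the coin exact. The expected number of proposals is polynomial in $\omega$, so the probability of any failure is negligible.

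*Step 2: the levels $l_0<l\le l_1$.* For any $l\le l_2$ above $l_0$, (2.6) gives
$$a_l+\Delta_l(x)=J^{-d}\sum_{z\in G_l}(a_l+u_l(z))F_l(x-z),\qquad J=2^{l+2}.$$
It therefore suffices to generate independent Poisson counts with means $\rho(1+\theta_z)$, where
$$\rho=Ma_lJ^{-d},\qquad\theta_z=u_l(z)/a_l,\qquad|\theta_z|\le\theta_0:=b_l/(2a_l).$$
Each point counted at $z$ receives a location with density $F_l(\cdot-z)$ and a uniform time. Points outside $W$ are discarded.

Let $l=l_1-j$ with $j\ge0$. Set $\Lambda=(1+j)^2$ and $\nu=n/(4(1+j)^2)$. These budgets sum to less than $n/2$. By (2.3) and Proposition 2, we obtain independent $N(\theta_z,1/\lambda)$ variables with
$$\lambda=c\,n(1+j)^{-6}2^{-l(2\eta+d)}.$$
By (3.4), the budgets are exceeded with negligible probability. On the other hand,
$$2^{ld}\ell(\rho)\le\omega^d\ell(M/\omega^d)\le C\omega^d\ell(m/\omega^d)=Cn\,\omega^{-2\eta}.$$
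The second inequality holds because either $M\le Cm$, or both values of $\ell$ are of order $1/\log\omega$. Thus $\lambda\ge C\Lambda\ell(\rho)$ follows from $(1+j)^8(c_*2^{-j})^{2\eta}\le c$. We fix $c_*$ so that this holds for all $j\ge0$.

Since $j\le C\log\log\omega$, we have $\Lambda\theta_0\le1$, and Lemma 4b applies. Treating $m<\log^2\omega$ and $m\ge\log^2\omega$ separately, we find
$$J^d\min(\rho^2,\sqrt\rho)\le C2^{jd}\min\big(M^2\omega^{-d},\sqrt{M\omega^d}\big)\le C2^{jd}\sqrt{m\min(m,\omega^d)}.$$
The probability of any failure at level $l$ is therefore at most
$$C(1+j)^22^{j(s+d)}e^{-(1+j)^2}D+m\omega^{-2s}(\log\omega)^C.$$
By (3.4), the sum over these levels is at most $CD$.

*Step 3: the levels $l_1<l\le l_2$.* These occur only if $m>\omega^d$, and then $s>d$ and $M\le Cm$. Generate the counts by Lemma 4a. At level $l=l_1+j$, the probability of using any observation is at most
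$$\theta_0\sqrt{MJ^d}+2M\theta_0^2\le C(1+j)^22^{-j(s-d/2)}D+C(1+j)^42^{-2js}m\omega^{-2s}.$$
The sum is again at most $CD$.

*Step 4: the levels $l>l_2$.* Let $T$ be the time of the $m$-th point generated so far, with $T=M$ if there is none. Since $f^{(0)}\ge a/2$ on $W$, we have $ET\le Cm$. Points later than $T$ cannot affect the output.

For each $l>l_2$, draw proposals with intensity $2b_l$ on $W\times[0,T]$ and thin them as in Proposition 1. Observations are used only if there is a proposal. The expected number of proposals is at most $Cm2^{-l_2s}$. This is at most $CD$ if $m\le\omega^d$. In the other case it is at most
$$C\sqrt m\,(m^{1/d})^{d/2-s}\le C\sqrt m\,\omega^{d/2-s}=CD.$$

Outside an event of probability $CD$, the four steps together use at most $n$ observations. ■

The matching lower bound holds already at the uniform density. We write $P_1$ and $E_1$ for probability and expectation under $f\equiv1$.

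**Theorem 2** *Under (3.2), every exact sampler of $m$ draws satisfies $P_1(N>n)\ge c\min(1,D)$ for all $n\ge1$.*

**Proof.** Let $\psi=\partial_1^r\chi$, where $r=\lceil\eta\rceil$ and $\chi$ is smooth with support in $(0,1)^d$. Normalize so that $\|\psi\|_\infty=1$. For an integer $\Omega$, divide $W$ into $K=\Omega^d$ equal cubes, and let $\psi_j$ be the rescaled copy of $\psi$ on the $j$-th cube.

Since $|\hat\psi(t)|\le C|t|^\eta(1+|t|)^{-d-1}$, the Fourier coefficients of $v_j:=g*\psi_j$ are bounded by $C\Omega^{-\eta-d}(1+|t|/\Omega)^{-d-1}$. Hence
$$E_1v_j(Y)=0,\qquad\|v_j\|_\infty\le C\Omega^{-\eta},\qquad E_1v_j(Y)^2\le C\Omega^{-2\eta-d}. \tag{3.5}$$
For $0<\theta\le c\,\Omega^{-s}$, the class $\mathcal F$ contains all the densities
$$f_\sigma=1-\theta\sum_j\sigma_j\psi_j,\qquad\sigma\in\{-1,0,1\}^K.$$

Define, as functions of the output,
$$R_j=\sum_{i=1}^m\psi_j(X_i^*),\qquad R=\sum_j|R_j|,\qquad\hat\sigma_j=\operatorname{sgn}R_j,$$
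with $\operatorname{sgn}0=0$. Let $\mathcal L_\sigma=\prod_{i\le n}(g*f_\sigma)(Y_i)$. For each fixed $\sigma$,
$$E_1\big[\mathcal L_\sigma1\{N\le n,\hat\sigma=\sigma\}\big]=P_{f_\sigma}(N\le n,\hat\sigma=\sigma)\le P_{f_\sigma}(\hat\sigma=\sigma)=E_1\Big[1\{\hat\sigma=\sigma\}\prod_{i=1}^mf_\sigma(X_i^*)\Big].$$
The last equality uses exactness. On $\{\hat\sigma=\sigma\}$ the product is at most $e^{-\theta R}$. Sum over $\sigma$ and use $x\ge1-(\log x)_-$. This gives
$$P_1(N>n)\ge E_1(1-e^{-\theta R})-E_1(\log\mathcal L_{\hat\sigma})_-. \tag{3.6}$$

Put $k=\min(m,K)$, $B=\sqrt{mk}$ and $\rho=m/K$. Under $P_1$ the output is uniform on $W^m$. Thus $E_1R_j^2=\rho\|\psi\|_2^2$ and $E_1R_j^4\le\rho+3\rho^2$. Hölder's inequality gives
$$E_1|R_j|\ge(E_1R_j^2)^{3/2}(E_1R_j^4)^{-1/2}\ge c\min(\rho,\sqrt\rho).$$
So $E_1R\ge2c_0B$ for a constant $c_0>0$. Also $E_1R^2\le B^2$, because $R\le m$ and $R^2\le K\sum_jR_j^2$. Therefore
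$$E_1(1-e^{-\theta R})\ge c_0\theta B\qquad\text{if }\theta B\le c_0. \tag{3.7}$$

Next let $S_j=\sum_{i\le n}v_j(Y_i)$ and $T_j=\sum_{i\le n}v_j(Y_i)^2$. The random set $\mathcal J=\{j:\hat\sigma_j\ne0\}$ has at most $k$ elements. From $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ and the Cauchy–Schwarz inequality,
$$(\log\mathcal L_{\hat\sigma})_-\le\theta\sum_{j\in\mathcal J}|S_j|+\theta^2k\sum_{j\in\mathcal J}T_j. \tag{3.8}$$
Set
$$p=2+\log(K/k),\qquad\tau_n=\sqrt{p\,n\,\Omega^{-2\eta-d}}+p\,\Omega^{-\eta}.$$
We use Bernstein's inequality in moment form [2, Chapter 2]: a sum of independent centred variables, bounded by $b$ and of total variance $v$, has $L_p$-norm at most $C(\sqrt{pv}+pb)$ for $p\ge2$. With (3.5), it gives $\|S_j\|_{L_p}\le C\tau_n$ and $\|T_j\|_{L_p}\le C\tau_n^2$. However $\mathcal J$ depends on the data,
$$E_1\sum_{j\in\mathcal J}|S_j|\le k^{1-1/p}\Big(\sum_{j=1}^KE_1|S_j|^p\Big)^{1/p}\le Ck\tau_n.$$
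The same argument applies to the $T_j$. Hence
$$E_1(\log\mathcal L_{\hat\sigma})_-\le C\big(\theta k\tau_n+(\theta k\tau_n)^2\big). \tag{3.9}$$

Now take $\Omega=\lceil A\omega\rceil$ with $A$ large. The definition of $\omega$ gives $n\Omega^{-2\eta-d}\le A^{-2\eta}\ell(m/K)$. Moreover $p\,\ell(m/K)\le Cm/k$. Consequently
$$k\tau_n/B\le CA^{-\eta}+(2+d\log\Omega)\Omega^{-\eta},$$
which tends to zero as $A\to\infty$, uniformly in $n$ and $m$. Fix $A$ so that (3.9) is at most $c_0\theta B/2$ whenever $\theta B\le c_0$. With $\theta=c\min(\Omega^{-s},1/B)$, we obtain from (3.6) and (3.7)
$$P_1(N>n)\ge c_0\theta B/2\ge c\min(1,D).\qquad■$$

**Corollary 1** *Assume (3.1) and (3.2). For every sufficiently small fixed $\alpha>0$, the least $n$ with $\mathcal R(n,m)\le\alpha$ is, as $m\to\infty$, of order*
$$m^{1+2\eta/(2s-d)}\quad\text{if } s\ge d,\qquad\qquad m^{(2\eta+d)/s}/\log m\quad\text{if } s<d.$$

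**Proof.** The threshold at which $D$ falls below a small constant is $\omega\asymp m^{1/(2s-d)}$ if $s\ge d$, and $\omega\asymp m^{1/s}$ if $s<d$. Substitute in $n=\omega^{2\eta+d}\ell(m/\omega^d)$. ■

Part of this cost is due to exactness alone. For every $s$, the exponent in the next corollary is strictly smaller.

**Corollary 2** *Under (3.1), there is a procedure based on $Y_1,\ldots,Y_n$ whose output is within total variation distance $C\sqrt m\,\omega^{-s}$ of $f_W^{\otimes m}$ for all $f\in\mathcal F$. A fixed tolerance is therefore met with $O(m^{\eta/s+\max(1,d/(2s))})$ observations.*

**Proof.** We may assume that $\omega$ is large and $m\le\omega^{2s}$. Decompose $f_{l_1}$ as in (2.4), with the levels $l\le l_1$ only. Run Steps 1 and 2, but keep every candidate in Lemma 4b. Return an arbitrary value on the negligible event that the $n$ observations run out.

By (2.8), (2.9) and $(\sqrt p-\sqrt q)^2\le(p+q)\log^2(q/p)$, each count has squared Hellinger error at most
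$$C\theta_0^2e^{-2\Lambda}\min(\rho^2,\rho)+C\Lambda^2\rho\theta_0^4.$$
Summing as in Step 2 gives $Cm\omega^{-2s}$. Since $f\ge a$ on $W$, replacing $f_{l_1}$ by $f$ in the $m$ draws costs at most the same amount. ■

## 4 Samplers not tuned to the sample size

The sampler of Theorem 1 depends on $n$. For $m=1$, under (3.1) and (3.2), Theorems 1 and 2 give
$$\mathcal R(n,1)\asymp(n\log n)^{-s/(2\eta+d)}.$$
No single sampler attains this for all $n$. The exponent for a single sampler is
$$\gamma=\frac s{2s+2\eta+d}.$$
For $d=1$ and $s=\beta-\frac12$, the quantity $n^{-2\gamma}$ is the rate $n^{-(2\beta-1)/(2(\beta+\eta))}$ obtained in [8] for mean integrated squared error.

**Theorem 3** *Let $m=1$.*

*a. Under (3.1), the sampler of Proposition 1 satisfies $\sup_{f\in\mathcal F}P_f(N>n)\le Cn^{-\gamma}$ for all $n$.*

*b. Under (3.2), no exact sampler satisfies $P_1(N>n)=O(n^{-\gamma'})$ with $\gamma'>\gamma$. In particular, every exact sampler has $E_1\sqrt N=\infty$.*

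**Proof.** a. At level $l$, Lemma 1 is applied with $\sigma\le C2^{l(\eta+d/2)}/b_l$, by (2.1). The cost $T$ of one trial therefore satisfies
$$E\min(1,T/n)\le Cn^{-1/2}+C\sum_l\min\big(2^{-ls},\,2^{l(\eta+d/2)}n^{-1/2}\big)\le Cn^{-\gamma}.$$
The trials are iid., and their number is a stopping time with bounded mean. Since $1\{N>n\}\le\sum_i\min(1,T_i/n)$, Wald's identity proves the claim.

b. Suppose such a sampler exists; we may assume $\gamma'<\frac12$. Choose $\kappa$ with $s/\gamma'<\kappa<2s+2\eta+d$. In the proof of Theorem 2, let $\Omega\to\infty$, $n=\lfloor\Omega^\kappa\rfloor$ and $\theta=c\,\Omega^{-s}$. Here $k=B=1$. Inequalities (3.6)–(3.8) remain valid when $\mathcal L_\sigma$, $S_j$ and $T_j$ are stopped at $\min(N,n)$.

The block of indices $2^r\le i<2^{r+1}$ contributes only on $\{N\ge2^r\}$, and this event is independent of the block. Apply the moment bounds leading to (3.9) within each block, using Doob's inequality for the partial sums. This gives
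$$E_1(\log\mathcal L_{\hat\sigma})_-\le C\sum_{2^r\le n}2^{-r\gamma'}\big(\theta\tau_{2^r}+\theta^2\tau_{2^r}^2\big).$$
By the choice of $\kappa$, we have $\theta\tau_n\to0$. The right side is thus at most
$$C\theta\big(n^{1/2-\gamma'}\Omega^{-\eta-d/2}\sqrt{\log\Omega}+\Omega^{-\eta}\log\Omega\big)=o(\theta).$$
Also $P_1(N>n)=o(\theta)$, since $\kappa\gamma'>s$. This contradicts (3.6) and (3.7). The last assertion follows from Markov's inequality. ■

## 5 Supersmooth error densities

Now suppose that, for some $\xi,\delta_1,\delta_2>0$ and all $t$,
$$c\exp(-\delta_1|t|^\xi)\le|\Psi_g(t)|\le C\exp(-\delta_2|t|^\xi). \tag{5.1}$$

**Theorem 4** *Under (5.1), let $D$ be given by (3.3) with $\omega=(\log n)^{1/\xi}$. Then, for all $n\ge3$ and $m\ge1$,*
$$c\min(1,D)\le\mathcal R(n,m)\le C\min(1,D).$$

**Proof.** For the upper bound, follow the proof of Theorem 1 with $l_0=l_1=\lfloor\log_2(c_*\omega)\rfloor$. Choose $c_*$ so that $\kappa_{l_1}^2\le C\sqrt n$. Since $M$, $\Gamma$ and $2^{l_1}$ are bounded by powers of $\log n$, Step 1 goes through. There are no levels in Step 2. Steps 3 and 4 use only that $\Psi_g$ has no zeros.

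For the lower bound, follow the proof of Theorem 2 with $\Omega=2^l\in[A\omega,2A\omega)$ and
$$\psi_j=c\,\Omega^{-d}H_l(\cdot-z_j).$$
Here $z_j$ runs through the $K\asymp\Omega^d$ points of mesh $1/\Omega$ in the cube concentric with $W$ and of half its side. Choose $c$ so that $\sum_j|\psi_j|\le1$. By Bernstein's inequality for trigonometric polynomials, again $f_\sigma\in\mathcal F$ for $\theta\le c\,\Omega^{-s}$.

Let $\bar\psi_j=O(1/K)$ be the mean of $\psi_j$ over $W$, and define $R_j$ with $\psi_j-\bar\psi_j$ in place of $\psi_j$. The likelihood ratio of one output point is
$$1-\theta\,\frac{\sum_j\sigma_j(\psi_j-\bar\psi_j)}{1-\theta\sum_j\sigma_j\bar\psi_j}.$$
So (3.6) holds with $e^{-2\theta R/3}$ in place of $e^{-\theta R}$. For large $A$ we have $E_1R_j^2\asymp\rho$, $E_1R_j^4\le C(\rho+\rho^2)$ and $R\le2m$. Hence (3.7) holds with a smaller $c_0$.

Finally, the Fourier coefficients of $\psi_j$ vanish for $|t|\le\Omega/4$. Therefore
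$$(\log\mathcal L_{\hat\sigma})_-\le C\theta nK\exp\big(-\delta_2(\Omega/4)^\xi\big)\le c_0\theta/2$$
for large $A$, uniformly in $n\ge3$. Since $B\ge1$, we conclude as before. ■

## 6 Examples

We take $d=1$ and the two error laws used in the simulations of [8], wrapped onto the circle. The table gives the number $n$ of contaminated observations needed for $m$ exact draws at a fixed high confidence level, by Corollary 1 and Theorem 4.

| $s$ | $g$ | cost |
|---|---|---|
| $2$ | double exponential | $n\asymp m^{7/3}$ |
| $1/2$ | double exponential | $n\asymp m^{10}/\log m$ |
| $2$ | normal | $\log n\asymp m^{2/3}$ |
| $1/2$ | normal | $\log n\asymp m^4$ |

In the first case, repeating the sampler of Proposition 1 gives only the bound $m^{9/2}$, while $O(m^2)$ observations suffice for an approximate sample.

Next consider (1.1) on $\mathbb R^d$. Suppose that $f$ vanishes outside $[0,1]^d$, that $\|f\|_{C^s}\le L$, and that $f\ge a$ on a cube $W\subset(0,1)^d$. Other known bounded supports reduce to this case by scaling. Taking the data modulo $1$ leads to the model of Section 2 with the same $f_W$. The Fourier coefficients of the reduced error are the values of its characteristic function on $2\pi\mathbb Z^d$. All our upper bounds therefore apply.

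On the line we claim a matching lower bound only for $g(x)=\frac12e^{-|x|}$, where $\eta=2$. Assume that the class contains a density $f_*$ with $\|f_*\|_{C^s}<L$ which equals a constant $a_*>a$ on $W$. In the proof of Theorem 2, replace the uniform density by $f_*$ and put
$$f_\sigma=f_*\Big(1-\theta\sum_j\sigma_j\psi_j\Big),\qquad v_j=a_*\frac{g*\psi_j}{g*f_*}.$$
Let $\chi_j$ be the rescaled copies of $\chi$. Since $g-g''$ is the unit mass at zero,
$$g*\psi_j=(w/\Omega)^2(g*\chi_j-\chi_j).$$
Also $g*f_*\ge g/e$ and $|g*\chi_j|\le Cg/\Omega$. Hence $|v_j|\le C\Omega^{-2}(|\chi_j|+\Omega^{-1})$, and (3.5) holds. The rest of the proof is unchanged. For this class, the first two rows of the table are thus also the exact orders on the real line.
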